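# A Dimension Bound for Variance Estimation in Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mean squared error of a variance estimator can be expressed as a number of lost degrees of freedom. For regression with independent normal errors it is shown that the mean vectors at which an arbitrary estimator loses at most $d$ degrees of freedom, at all sufficiently small noise levels, form a set of Hausdorff dimension at most $d$. This holds for every sample size and needs no assumption on the shape of the set. If $d$ is not an integer, the dimension is strictly smaller than $d$. If $d$ is a positive integer, the set is covered, up to $d$-dimensional measure zero, by countably many $C^1$ models with $d$ parameters. In particular, the benchmark $2\sigma^4/n$ can be met at all small noise levels on a two-dimensional set, and on no set of higher dimension. Pointwise asymptotic versions are given for Lipschitz curves and regular designs, including a characterization of the families on which the loss can stay bounded, locally uniformly in $\sigma$.

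**Key Words:** Nonparametric variance estimation, Degrees of freedom, Second order efficiency, Assouad dimension, Rectifiability.

## 1 Introduction and motivation

Under normal errors the usual benchmark for the mean squared error (MSE) of a variance estimator is $2\sigma^4/n$. For smooth regression functions it is reached to first order by estimators based on residuals (Hall and Marron 1990) and on differences (Tong et al. 2013). Such estimators can only be compared through their second order terms.

Heiler and Feng (1997) proposed the uncorrected mean squared residuals $\hat\sigma_B^2$ of a local polynomial fit whose equivalent kernel has order $k_v$. They observed that the two leading bias terms cancel if the bandwidth is a known multiple of the one that is optimal for the mean averaged squared error (MASE). The variance then differs from the benchmark by $O(n^{-2+1/(2k_v+1)})$. In their simulation with $m(x)=\sin(6\pi x)$ and $n=200$, the benchmark itself was met. The goal of this paper is to find out how large the set of curves can be at which any estimator behaves so well.

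Known lower bounds concern the worst case in a given class. Hall and Marron (1990) obtained the second order rate $n^{-2+2/(4k_v+1)}$ for curves with $k_v$ derivatives. For first order rates see Wang et al. (2008) and, under random designs, Aronow and Lopatto (2026) and Dobriban et al. (2026). These results do not describe the favourable curves, and in nonparametric problems pointwise and worst case behaviour can differ (Brown et al. 1997). Our question is closer to the study of superefficiency sets by Le Cam (1953) and Barron and Hengartner (1998). There a parametric model is given beforehand. Here there is none, and its existence is part of the conclusion.

A linear model with $d$ parameters costs $d$ degrees of freedom. We prove a converse. A loss of $d$ degrees of freedom at all small noise levels confines the mean to a set of dimension at most $d$. Dimension $d$ is possible only for integers, and then the set is covered, up to a null set, by smooth $d$-parameter models.

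Section 2 introduces the notation. In section 3 a curve estimator is extracted from an arbitrary variance estimator. The finite sample results are stated in section 4 and the asymptotic ones in section 5. Section 6 gives examples on their sharpness, and section 7 concludes. The main proofs are in the appendix.

## 2 Lost degrees of freedom

Consider the model
$$Y_i=m(x_i)+\epsilon_i,\qquad i=1,\dots,n,$$
and put $\mu=\mu_n(m)=(m(x_1),\dots,m(x_n))^\top$. The following assumptions will be used.

**A1.** The errors are independent $N(0,\sigma^2)$ variables with $\sigma$ unknown.

**A2.** $x_i=F^{-1}\{(i-0.5)/n\}$, where $F$ has a continuous positive density $f$ on $[0,1]$.

**A3.** The regression functions are Lipschitz, with constants that may depend on the function.

Only A1 is needed for fixed $n$. Distances between vectors are Euclidean, and distances between functions are taken in $L^2(f)$. A standard normal vector in $\mathbb R^n$ is denoted by $Z$.

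An estimator $\hat\sigma^2$ is any Borel function of $Y$. In the spirit of the deficiency of Hodges and Lehmann (1970), its number of *lost degrees of freedom* $\Delta\in[-\infty,n+2]$ is defined by
$$E(\hat\sigma^2-\sigma^2)^2=\frac{2\sigma^4}{n+2-\Delta(\mu,\sigma^2)}. \tag{1}$$
In a linear model of dimension $d$, the residual sum of squares divided by $n+2-d$ has $\Delta\equiv d$. The MSE is at most $2\sigma^4/n$ exactly when $\Delta\le2$. A complete cancellation of the bias of $\hat\sigma_B^2$ would leave $\Delta=O(n^{1/(2k_v+1)})$. A constant estimator has no error at one value of $\sigma$, so any lower bound must involve a range of noise levels.

For a set $\Theta$, let $N(\Theta;r,R)$ be the largest size of a subset whose mutual distances lie in $[r,R]$. The *Assouad dimension* $\dim_A\Theta$ is the infimum of all $q$ such that $N(\Theta;r,R)\le C(R/r)^q$ for some $C$ and all $0<r\le R$. It is at least as large as the Hausdorff and packing dimensions. The *entropy* of $\Theta$ is the logarithm of the least number of balls of radius $\varepsilon$ that cover it. Hausdorff measure of dimension $d$ is denoted by $\mathcal H^d$.

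## 3 Differentiating the variance estimator

Fix $d\ge0$. Put $T=(n+2-d)\hat\sigma^2$ if $d\le n$, and $T=0$ otherwise. For data with error variance $a$, define the smoother
$$\tilde\mu_a(y)=y-\tfrac12\nabla_y\,E\,T\Big(y+\{(\sqrt3-1)a\}^{1/2}Z\Big). \tag{2}$$
It exists and is smooth as soon as $T$ is integrable under $N(\mu,\sqrt3aI)$ for some $\mu$. For $d=2$ and $\hat\sigma^2=n^{-1}\|Y-\mathbf SY\|^2$, it is the twiced smoother $(\mathbf S+\mathbf S^\top-\mathbf S^\top\mathbf S)y$. Estimators of gradient form are familiar from Brown (1971).

Write $v=\{\tilde\mu_a(\mu+\sqrt aZ)-\mu\}/\sqrt a$ for the standardized error, and put
$$A=E(vZ^\top),\qquad \rho(\mu,a)=E\|v\|^2,\qquad \omega(\mu,a)=E\|v-AZ\|^2 .$$
The MASE of (2) is $a\rho/n$. The quantity $\omega$ measures its bias and its nonlinearity, and $\rho=\operatorname{tr}(AA^\top)+\omega$.

**Theorem 1:** Assume A1, and let $0<a_0\le a_1$. At every $\mu$ such that
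$$\Delta(\mu,\sigma^2)\le d\quad\text{for }a_0/2\le\sigma^2\le5a_1, \tag{3}$$
we have
$$\int_{a_0}^{a_1}\Big\{\rho(\mu,a)+\frac17\,\omega(\mu,a)\Big\}\frac{da}a\le d\log\frac{a_1}{a_0}+d+16. \tag{4}$$

We see that a good variance estimator contains a good curve estimator, whether or not it was built from one. On average over a long range of noise levels, this curve estimator does as well as a least squares fit with $d$ parameters. The term $\omega$ will determine what happens near equality.

## 4 Finite sample properties

**Theorem 2:** Assume A1. Let $d\ge0$, $k=\lfloor d\rfloor$ and $0<\sigma_0\le\infty$. For an arbitrary estimator put
$$\Theta=\{\mu\in\mathbb R^n:\ \Delta(\mu,\sigma^2)\le d\text{ for all }0<\sigma<\sigma_0\}.$$

(i) There is a constant $B$, depending only on $k$, such that
$$N(\Theta;r,R)\le B(R/r)^d\qquad\text{for }0<r\le R<\sigma_0/3 .$$
In particular, $\mathcal H^d$ is locally finite on $\Theta$, and $\Theta$ has Hausdorff dimension at most $d$.

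(ii) If $k+\delta\le d\le k+1-\delta$ with $\delta>0$, then $N(\Theta;r,R)\le C(R/r)^{d-c}$ in the same range. Here $c,C>0$ depend only on $k$ and $\delta$.

(iii) If $d$ is an integer with $1\le d<n$, then $\Theta$ is contained, apart from an $\mathcal H^d$-null set, in a countable union of $d$-dimensional $C^1$ submanifolds of $\mathbb R^n$.

The constants do not depend on $n$ or on the estimator. For integers $d\ge n$ the conclusion of (iii) is trivial.

Taking $\sigma_0=\infty$ gives, for every nonempty $\Theta\subset\mathbb R^n$,
$$\inf_{\hat\sigma^2}\ \sup_{\mu\in\Theta,\ \sigma>0}E\Big(\frac{\hat\sigma^2}{\sigma^2}-1\Big)^2\ \ge\ \frac2{n+2-\dim_A\Theta}. \tag{5}$$
For dimension zero this is the known-mean bound of Hodges and Lehmann (1951). Equality holds for linear models. The inequality is strict whenever $\dim_A\Theta$ is not an integer, because $c$ in (ii) is locally uniform in $d$.

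Part (iii) also excludes some sets of the right dimension. For example, the four-corner Cantor set in a plane has dimension one and positive length, but meets every $C^1$ curve in length zero. Hence no estimator has $\Delta\le1$ on it for all small $\sigma$.

## 5 Asymptotic properties

Now consider a sequence of estimators, and write $\Delta_n(m,\sigma^2)$ for the loss at $\mu_n(m)$. The letter $J$ denotes a compact subinterval of $(0,\infty)$. No uniformity in $m$ is required in this section.

**Theorem 3:** Assume A1–A3, and let $d\ge0$. Let $\Theta$ be the set of all $m$ such that
$$\limsup_{n\to\infty}\ \sup_{\sigma^2\in J}\Delta_n(m,\sigma^2)\le d\qquad\text{for every }J .$$
Then the Hausdorff and packing dimensions of $\Theta$ are at most $d$. They are strictly smaller than $d$ if $d$ is not an integer.

A family $\Theta$ is said to *admit the order* $n^\gamma$ if some sequence of estimators satisfies
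$$\sup_n\ \sup_{\sigma^2\in J}n^{-\gamma}\Delta_n(m,\sigma^2)<\infty\qquad\text{for every }m\in\Theta\text{ and every }J .$$

**Theorem 4:** Assume A1–A3.

(i) A family admits the order $n^0$ if and only if it is a countable union of sets of finite Assouad dimension.

(ii) If a family admits the order $n^\gamma$ with $0<\gamma<1$, it is a countable union of sets with entropy $O(\varepsilon^{-2\gamma/(1-\gamma)})$.

(iii) For $\gamma=1/(2k_v+1)$ with $k_v\ge2$, the $O$ in (ii) cannot be replaced by $o$.

With remainders understood locally uniformly in $\sigma$, the consequences for the cases in the introduction are:

1. An MSE of at most $2\sigma^4/n+o(n^{-2})$ is possible only on a set of dimension at most two.
2. An MSE of at most $2\sigma^4/n+O(n^{-2})$ is possible exactly on countable unions of sets of finite Assouad dimension.
3. An MSE of at most $2\sigma^4/n+O(n^{-2+1/(2k_v+1)})$ is possible only on countable unions of sets with entropy $O(\varepsilon^{-1/k_v})$.

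The last order of entropy is that of a ball in $C^{k_v}$. Hence the exponent in the variance expansion of $\hat\sigma_B^2$ cannot be improved throughout a family, unless that family splits into countably many parts with a smaller entropy exponent.

## 6 Examples

**Linear models.** Put $\phi_j(x)=\sqrt2\cos\{\pi jF(x)\}$. Under A2 the vectors $\mu_n(\phi_j)/\sqrt n$, $1\le j<n$, are orthonormal. The span of $\phi_1,\dots,\phi_d$ shows that the dimension bounds in theorems 2 and 3 are attained for integer $d$ (with $d<n$ in theorem 2). For $d=2$ the estimator is the uncorrected mean squared residuals. The same holds for the span of $\sin(6\pi x)$ and $\cos(6\pi x)$, whenever their design vectors are independent.

**Curved models.** Part (iii) of theorem 2 has a converse for $C^2$ models. Let $\mathcal M\subset\mathbb R^n$ be a compact $C^2$ submanifold without boundary, of dimension $d<n$. Put $\nu=n+2-d$ and
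$$\nu\hat\sigma^2=\operatorname{dist}(Y,\mathcal M)^2-\operatorname{dist}(Y,\mathcal M)^{5/2}.$$
For $\mu\in\mathcal M$ let $x^\perp$ be the component of $x$ normal to $\mathcal M$ at $\mu$. Then $|\operatorname{dist}(\mu+x,\mathcal M)-\|x^\perp\||\le C\|x\|^2$ for all $\mu\in\mathcal M$ and all $x$. With $\chi=\|Z^\perp\|^2\sim\chi^2_{n-d}$, it follows that
$$\nu\hat\sigma^2/\sigma^2=\chi-\sigma^{1/2}\chi^{5/4}+O(\sigma)$$
in $L^2$, uniformly in $\mu$, as $\sigma\to0$. Since $E\chi^{9/4}=(\nu+\frac12)E\chi^{5/4}$,
$$E(\nu\hat\sigma^2/\sigma^2-\nu)^2=2\nu-\sigma^{1/2}E\chi^{5/4}+O(\sigma).$$
Hence $\Delta\le d$ on $\mathcal M$ for all $\sigma$ below some $\sigma_0>0$.

**Fractional dimensions.** The exponent $d-c$ in theorem 2(ii) cannot in general be replaced by $\lfloor d\rfloor$. Let $\mathcal C$ be the middle third Cantor set. For $x\in\mathcal C$ and $\sigma>0$, the interval $[x-\sigma,x+\sigma]$ contains an interval of length $\sigma/9$ that misses $\mathcal C$. Therefore
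$$\kappa=\inf_{x\in\mathcal C,\ \sigma>0}\sigma^{-2}E\operatorname{dist}(x+\sigma Z_1,\mathcal C)^2\in(0,1].$$
For $n>k$ take $\Theta=\mathbb R^k\times\mathcal C\times\{0\}^{n-k-1}$. Put $t=\kappa^2/3$, $d=k+1-t$, $\nu=n+2-d$ and
$$\nu\hat\sigma^2=\kappa\operatorname{dist}(Y_{k+1},\mathcal C)^2+\sum_{i>k+1}Y_i^2 .$$
The first term, divided by $\sigma^2$, is a variable $G$ with $EG\ge\kappa^2$ and $EG^2\le3\kappa^2$. Thus
$$E(\nu\hat\sigma^2/\sigma^2-\nu)^2-2\nu=EG^2-2(2+t)EG+2t+t^2\le-\kappa^2+3t=0 .$$
So $\Delta\le d<k+1$ for all $\sigma$, on a set of dimension $k+\log2/\log3$.

**A family with maximal entropy.** This example proves theorem 4(iii). Let $\Theta$ consist of the functions $\sum_{j\ge1}\pm j^{-k_v-1/2}\phi_j$, with arbitrary signs. They are Lipschitz, because $k_v\ge2$. Let $j_n=\lceil n^{1/(2k_v+1)}\rceil$, and let $P$ project onto the span of $\mu_n(\phi_1),\dots,\mu_n(\phi_{j_n})$. For large $n$ put
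$$\hat\sigma^2=\frac{\|Y-PY\|^2-b_n}{n-j_n},\qquad b_n=n\sum_{j_n<j<n}j^{-2k_v-1}=O(j_n).$$
The terms with $j\ge n$ contribute a vector of norm $O(n^{1-k_v})$ to $\mu$. Hence $\|\mu-P\mu\|^2=b_n+o(1)$, and the MSE is
$$\frac{2(n-j_n)\sigma^4+4\sigma^2b_n+o(1)}{(n-j_n)^2}.$$
This gives $\Delta_n=O(j_n)$, locally uniformly in $\sigma$.

Suppose that $\Theta$ is split into countably many sets. By Baire's theorem the closure of one of them contains all members of $\Theta$ with a certain finite initial string of signs. Vary the signs with $L<j\le2L$, for large $L$. The Varshamov–Gilbert bound gives at least $2^{L/8}$ functions with mutual distances at least $cL^{-k_v}$. So that set has entropy at least $c'\varepsilon^{-1/k_v}$ for small $\varepsilon$.

## 7 Conclusions

Under normal errors, the degrees of freedom lost by a variance estimator bound the dimension of the set on which this loss is achieved. Empirical efficiency of 100% at one curve and one noise level, as found by Heiler and Feng (1997), is compatible with these results. No modification of the estimator can extend it to all small noise levels on a family of dimension greater than two.

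The lower bounds apply to any procedure whose guarantees cover normal errors. We have not studied other fixed error laws. The best value of $c$ in theorem 2(ii) is not determined, and a gap remains between the $C^1$ covering in theorem 2(iii) and the $C^2$ models of section 6.

## Appendix: Proofs of the theorems

We write $s=\sigma^2$. The letter $C$ denotes constants that may change from line to line.

### Proof of theorem 1

If $d>n$, then $\rho=n$ and $\omega=0$, so (4) holds. Let $d\le n$ and $\nu=n+2-d$. Define
$$U(z)=s^{-1}T(\mu+\sqrt s z)-\|z\|^2,\qquad D(s)=\tfrac12\operatorname{var}U(Z).$$

The first step is the differential inequality method of Hodges and Lehmann (1951). Write $ET=s\{\nu-2+b(\log s)\}$. On $a_0/2<s<5a_1$ this function is smooth, and differentiation of the normal density gives
$$\operatorname{cov}(T/s,\|Z\|^2)=2\,\partial_sET=2(\nu-2+b+b').$$
By (1) and (3), $\operatorname{var}(T/s)\le2\nu-(b-2)^2$. Since $\operatorname{var}\|Z\|^2=2n$, we obtain
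$$D\le d-2b'-b^2/2 .$$

Let $\psi(u)$ equal one on $[\log(\sqrt3a_0),\log(\sqrt3a_1)]$ and fall linearly to zero over a unit interval on each side. Its support lies inside $(\log(a_0/2),\log(5a_1))$. Multiply the last inequality by $\psi^2$, integrate by parts in $u=\log s$, and use $4\psi\psi'b-\psi^2b^2/2\le8\psi'^2$. As $D\ge0$,
$$\int_{a_0}^{a_1}D(\sqrt3a)\frac{da}a\le d\int\psi^2+8\int\psi'^2=d\Big(\log\frac{a_1}{a_0}+\frac23\Big)+16. \tag{6}$$

The second step is a form of the reverse Poincaré inequality for the Ornstein–Uhlenbeck semigroup (see Bakry et al. 2014). Related convolution inequalities between Fisher informations of different orders are given by Bobkov (2024). Take $s=\sqrt3a$ and $\theta=3^{-1/4}$. With an independent copy $Z^*$ of $Z$, definition (2) reads
$$v(z)=-\frac{\sqrt3}2\,\nabla_z\,E\,U\big(\theta z+\sqrt{1-\theta^2}\,Z^*\big).$$
Let $U=\sum_jU_j$ be the expansion into Hermite components of degree $j$. Mehler's formula gives
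$$v=-\frac{\sqrt3}2\sum_{j\ge1}\theta^j\nabla U_j .$$
The terms are orthogonal, and $E\|\nabla U_j\|^2=jEU_j^2$. So the $j$th term has mean squared norm $c_jEU_j^2/2$, where $c_j=(3j/2)3^{-j/2}$. The term with $j=2$ is $AZ$, and $A$ is symmetric because this term is a gradient. Now $c_2=1$, while $c_j\le\sqrt3/2<7/8$ for $j\ne2$. Hence
$$D(\sqrt3a)\ge\operatorname{tr}A^2+\tfrac87\omega=\rho+\tfrac17\omega .$$
Together with (6) this proves (4). ◇

### Two lemmas

For a probability measure $\pi$ on $\mathbb R^n$ put
$$\mathcal E(a)=\iint \exp\{-\|x-x'\|^2/(8a)\}\,d\pi(x)\,d\pi(x').$$
The first lemma uses the connection between estimation error and dimension that was developed by Wu and Verdú (2011).

**Lemma 1:** Suppose that the support of $\pi$ has diameter at most $R$, and that (3) holds at all its points. Then
$$-\log\mathcal E(a_0)+\frac1{14}\int\!\!\int_{a_0}^{a_1}\omega(\mu,a)\frac{da}a\,d\pi(\mu)\le\frac d2\log\frac{a_1}{a_0}+\frac{R^2}{2a_1}+\frac d2+8. \tag{7}$$

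*Proof.* Let $X\sim\pi$ and $Y=X+\sqrt aZ$, and let $I(a)$ be their mutual information. The identity of Guo et al. (2005), valid whenever $E\|X\|^2<\infty$, states that
$$I(a_0)-I(a_1)=\frac12\int_{a_0}^{a_1}E\|X-E(X|Y)\|^2\,\frac{da}{a^2}.$$
The expectation on the right is at most $a\int\rho(\mu,a)\,d\pi(\mu)$, because (2) does not depend on $\mu$. Convexity of the Kullback–Leibler divergence gives $I(a_1)\le R^2/(2a_1)$.

Put $g(x,y)=\exp\{-\|y-x\|^2/(4a)\}$. The variational formula for this divergence and Jensen's inequality give
$$I(a)\ge-E\log\int\frac{g(x',Y)}{g(X,Y)}\,d\pi(x')\ge-\log\mathcal E(a).$$
Now apply (4). ◇

In particular, let $\pi$ be uniform on $N\ge2$ points with mutual distances in $[r,R]$. Take $a_0=r^2/(8\log N)$ and $a_1=R^2/\log N$. Then $\mathcal E(a_0)\le2/N$, and (7) yields
$$\log N\le2d\log(5R/r)+18, \tag{8}$$
provided that $\Delta\le d$ at these points whenever $r^2/16\le s\log N\le5R^2$.

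**Lemma 2:** Let $k\ge0$ be an integer and $\delta>0$. Suppose that $T$ is square integrable under $N(\mu,\sqrt3aI)$, and that $\rho(\mu,a)\le k+1-\delta$. Then there is an affine plane $H$ through $\mu$, of dimension at most $k$, such that
$$\operatorname{dist}(\mu',H)^2\le Ca\{\omega(\mu,a)+\omega(\mu',a)\}\qquad\text{whenever }\|\mu'-\mu\|\le\sqrt a .$$
Here $C$ depends only on $k$ and $\delta$.

*Proof.* We may assume $k<n$ and $\omega(\mu',a)<\infty$. Put $h=(\mu'-\mu)/\sqrt a$ and $w(z)=v(z)-Az$. The standardized error at $\mu'$ is $v(Z+h)-h$. Its mean is $Ah-h+Ew(Z+h)$, and this mean has norm at most $\omega(\mu',a)^{1/2}$. The Cauchy–Schwarz inequality, applied with the normal likelihood ratio, gives $\|Ew(Z+h)\|\le e^{\|h\|^2/2}\omega(\mu,a)^{1/2}$. Therefore
$$\|(I-A)h\|\le2\,\omega(\mu,a)^{1/2}+\omega(\mu',a)^{1/2}.$$
Let $V$ be spanned by eigenvectors for the $k$ eigenvalues of $A$ of largest modulus. Since $\operatorname{tr}A^2\le k+1-\delta$, every other eigenvalue has modulus at most $1-\delta/(2k+2)$. Hence $\|(I-A)h\|\ge\delta\operatorname{dist}(h,V)/(2k+2)$. Take $H=\mu+V$. ◇

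### Proof of theorem 2(i)

Fix an integer $N_k$ with $\log N_k>2(k+1)\log20+18$, and put $W=16\log N_k$. Call a finite set $S\subset\mathbb R^n$ an *$(r,R)$-packing* if its mutual distances lie in $[r,R]$ and some estimator has
$$\Delta(\mu,s)\le d\qquad\text{for all }\mu\in S\text{ and }r^2/W\le s\le5R^2 .$$
A subset whose distances lie in $[r',R']\subset[r,R]$ is an $(r',R')$-packing. For $K\ge1$, let $Q(K)=Q_d(K)$ be the supremum of the sizes of all $(r,Kr)$-packings, over all $n$ and $r$. It suffices to bound $Q$.

If $K\le4$, then (8), applied to a subset of $N_k$ points, shows that $Q(K)<N_k$. Further,
$$Q(2K_1K_2)\le Q(2K_1)\,Q(2K_2),\qquad K_1,K_2\ge1. \tag{9}$$
Indeed, a maximal $K_2r$-separated subset has at most $Q(2K_1)$ points, and at most $Q(2K_2)$ points lie within $K_2r$ of each of them. It follows that $Q(K)\le CK^C$, with $C$ depending only on $k$.

Let $\pi$ be uniform on an $(r,R)$-packing of size $N$, and put $K=R/r$. For $j\ge1$, at most $Cj^C$ of its points lie within $jr$ of a given one. Hence $\mathcal E(r^2)\le C/N$. Now (7), with $a_0=r^2$ and $a_1=R^2$, gives
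$$\log N+\frac1{14}\int\!\!\int_{r^2}^{R^2}\omega\,\frac{da}a\,d\pi\le d\log K+C. \tag{10}$$
Thus $Q(K)\le BK^d$.

A subset of $\Theta$ of diameter at most $R<\sigma_0/3$ is therefore covered by $B(R/r)^d$ balls of radius $r$, for every $r\le R$. Its $\mathcal H^d$-measure is at most $CR^d$. ◇

### Proof of theorem 2(ii)

Constants now depend only on $k$ and $\delta$. We show that
$$Q(K)\le2^{-k-2}K^d\qquad\text{for all sufficiently large }K. \tag{11}$$
The covering of an almost flat set used below is a standard device (see Mattila and Vuorinen 1990).

Suppose that an $(r,R)$-packing $S$ with $R/r=K$ has $N>2^{-k-2}K^d$ points. Choose $\mu$ uniformly from $S$ and, independently, $\log a$ uniformly from $[\log r^2,\log R^2]$. By (10), the mean of $\omega(\mu,a)$ is at most $C/\log K$. By (4), the mean of $\rho(\mu,a)$ is at most $k+1-3\delta/4$ for large $K$.

Put $p=\delta/\{12(k+1)\}$. By Markov's inequality, the event $\rho\le k+1-\delta/2$ has probability at least $3p$. Each of the events $\omega>C/(p\log K)$ and $\sqrt a<K^pr$ has probability at most $p$. Hence there are a single value $a$ with $K^pr\le\sqrt a\le R$, and a set $S'\subset S$ of at least $pN$ points, such that
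$$\rho(\mu,a)\le k+1-\delta/2,\qquad\omega(\mu,a)\le C/\log K\qquad\text{for all }\mu\in S'.$$

By the bound on $Q$ already proved, $S'$ is covered by at most $B(R/\sqrt a)^d$ balls of radius $\sqrt a$ with centres in $S'$. By lemma 2, the points of $S'$ in one such ball lie within $\eta\sqrt a$ of a plane of dimension at most $k$, where $\eta=C(\log K)^{-1/2}$. They can therefore be divided into at most $C\eta^{-k}$ groups of diameter at most $3\eta\sqrt a$.

For large $K$ we have $r\le3\eta\sqrt a\le R$, so each group has at most $B(3\eta\sqrt a/r)^d$ points. Multiplying the three counts gives
$$pN\le C\eta^{d-k}K^d\le C\eta^\delta K^d .$$
This contradicts the assumed size of $S$ when $K$ is large, and (11) follows.

Consequently $Q(2K_0)\le K_0^d/2$ for some $K_0=K_0(k,\delta)\ge2$. Iteration of (9) gives $Q(K)\le CK^{d-c}$ for all $K\ge1$, with $c=\log2/\log K_0$. ◇

### Proof of theorem 2(iii)

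For a finite Borel measure $\pi$ on $\mathbb R^n$ put
$$\beta(\mu,t)^2=\inf_H\ t^{-d-2}\int_{\|\mu'-\mu\|\le t}\operatorname{dist}(\mu',H)^2\,d\pi(\mu'),$$
where $H$ ranges over the affine $d$-planes. We use theorem 1.1 of Azzam and Tolsa (2015). Suppose that, for $\pi$-almost every $\mu$,
$$0<\limsup_{t\to0}t^{-d}\pi\{\mu':\|\mu'-\mu\|\le t\}<\infty\quad\text{and}\quad\int_0^1\beta(\mu,t)^2\frac{dt}t<\infty .$$
Then $\pi$ is carried by countably many Lipschitz images of $\mathbb R^d$.

Such images are covered by countably many $C^1$ submanifolds up to an $\mathcal H^d$-null set (Federer 1969, 3.2.29). The density condition holds when $\pi$ is a multiple of $\mathcal H^d$ restricted to a Borel set of finite measure (Mattila 1995, theorem 6.2).

By Fatou's lemma the MSE is lower semicontinuous in $\mu$, so $\Theta$ is closed. It suffices to treat its intersection with a closed ball of radius less than $\sigma_0/6$. We may assume that this intersection has positive $\mathcal H^d$-measure. Let $\pi$ be the normalized restriction of $\mathcal H^d$ to it. Constants may now depend on $\pi$.

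By part (i), every ball of radius $t$ has $\pi$-measure at most $Ct^d$. Hence $\mathcal E(a)\le Ca^{d/2}$. Fix $a_1<\sigma_0^2/5$ and let $a_0\to0$ in (7). The logarithmic terms cancel, and we obtain
$$\int\!\!\int_0^{a_1}\omega(\mu,a)\frac{da}a\,d\pi(\mu)<\infty. \tag{12}$$

Define $M$ by $\log M=4(d+16)$, and let $Mt^2\le a_1$. For every $\mu\in\Theta$, (4) shows that the logarithmic average of $\rho(\mu,\cdot)$ over $[t^2,Mt^2]$ is at most $d+1/4$. The values $a$ in this interval with $\rho(\mu,a)\le d+1/2$ therefore have $da/a$-measure at least $\log M/(4d+2)\ge1$. Apply lemma 2 with $k=d$ at these values, and average over them:
$$\beta(\mu,t)^2\le Ct^{-d}\int_{t^2}^{Mt^2}\!\int_{\|\mu'-\mu\|\le t}\{\omega(\mu,a)+\omega(\mu',a)\}\,d\pi(\mu')\,\frac{da}a .$$
Integrate over $\mu$. Symmetry in $\mu$ and $\mu'$, together with the bound on the measure of balls, gives
$$\int\beta(\mu,t)^2\,d\pi(\mu)\le C\int\!\!\int_{t^2}^{Mt^2}\omega(\mu,a)\frac{da}a\,d\pi(\mu).$$
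By (12), the right side is integrable with respect to $dt/t$ near zero. Since $\beta$ is bounded, the remaining values $t\le1$ give a finite contribution. The theorem of Azzam and Tolsa applies. ◇

### Proof of theorem 3

Let $\mathcal L_l$ be the set of functions whose supremum norm and Lipschitz constant are at most $l$. It is totally bounded. Approximating $(m-m')\circ F^{-1}$ by the step function of its values at the points $(i-0.5)/n$ gives
$$\Big|\,\|\mu_n(m)-\mu_n(m')\|-\sqrt n\,\|m-m'\|\,\Big|\le\frac{l}{\sqrt n\,\min f},\qquad m,m'\in\mathcal L_l. \tag{13}$$

Take $d'>d$, an exponent $q$ with $Q_{d'}(K)\le CK^q$ for all $K$, and $q'>q$. Fix $K\ge2$ such that $Q_{d'}(5K)\le K^{q'}$. Let $J=[1/W,125K^2]$, where $W$ is the constant belonging to $d'$. Then $\Theta$ is contained in the union of the sets
$$\Theta_l=\{m\in\mathcal L_l:\ \Delta_n(m,s)\le d'\text{ for all }n\ge l,\ s\in J\},\qquad l=1,2,\dots$$

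Consider a finite subset of $\Theta_l$ with mutual distances in $[\varepsilon,2K\varepsilon]$, and put $n=\lceil4\varepsilon^{-2}\rceil$. If $\varepsilon$ is below a threshold depending on $l$, $K$ and $f$, then (13) shows that its design vectors form a $(1,5K)$-packing. So it has at most $K^{q'}$ elements.

Thus, for small $\varepsilon$, each ball of radius $K\varepsilon$ in $\Theta_l$ is covered by at most $K^{q'}$ balls of radius $\varepsilon$. Iteration and total boundedness give $\dim_A\Theta_l\le q'$. The Hausdorff and packing dimensions are stable under countable unions, so for $\Theta$ they are at most $q$.

By the proof of theorem 2 we may take $q=d'$. If $d$ is not an integer, we may take $q=d'-c$, with one $c>0$ for all $d'$ near $d$. Let $d'\downarrow d$. ◇

### Proof of theorem 4

Part (iii) was proved in section 6.

*Necessity in (i), and (ii).* Let $0\le\gamma<1$. The family is covered by the sets
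$$\Theta_l=\{m\in\mathcal L_l:\ \Delta_n(m,s)\le l\,n^\gamma\text{ for all }n\text{ and }1/16\le s\le405\}.$$
Take $N\ge3$ members of $\Theta_l$ with mutual distances in $[\varepsilon,4\varepsilon]$, and put $n=\lceil4\varepsilon^{-2}\log N\rceil$. For small $\varepsilon$, (13) shows that their design vectors have mutual distances between $\sqrt{\log N}$ and $9\sqrt{\log N}$. By (8),
$$\log N\le2\,l\,n^\gamma\log45+18,\qquad\text{whence}\qquad\log N\le C_l\,\varepsilon^{-2\gamma/(1-\gamma)} .$$
This bounds the logarithm of the number of $\varepsilon$-balls needed to cover a $2\varepsilon$-ball in $\Theta_l$. Iterate over dyadic radii, using total boundedness for the first cover. For $\gamma=0$ this gives $\dim_A\Theta_l<\infty$. For $\gamma>0$ a geometric sum gives the entropy bound.

*Sufficiency in (i).* We use penalized least squares over nets, in the tradition of estimation based on metric dimension (see Birgé 2006). After further splitting, the family is $\bigcup_j\Theta_j$, where each $\Theta_j$ has finite Assouad dimension and lies in some $\mathcal L_l$. Let $r_j\ge1$ bound the right side of (13) on $\Theta_j$ for all $n$. Let $S_{jn}$ be a maximal $2r_j$-separated subset of $\mu_n(\Theta_j)$.

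By (13) and the definition of $\dim_A$, any ball of radius $t$ contains at most $C_j(1+t)^{q_j}$ points of $S_{jn}$, with constants independent of $n$. Hence there are finite increasing functions $G_j\ge1$ such that
$$\sum_{x\in S_{jn}}\exp\{-\|x-\mu\|^2/(8s)\}\le G_j(s)\qquad\text{for all }n,\ \mu,\ s .$$
Put $\lambda_j=4j\{j+\log G_j(j)\}$ and
$$\hat\sigma^2=n^{-1}\inf_j\ \min_{x\in S_{jn}}\{\|Y-x\|^2+\lambda_j\}.$$

Fix $m$ in the family, and write $Y=\mu+\sigma Z$. Then
$$V:=n\hat\sigma^2-\|Y-\mu\|^2=\inf_{j,x}\{\|x-\mu\|^2-2\sigma Z^\top(x-\mu)+\lambda_j\}.$$
Choose $j$ with $m\in\Theta_j$, and a point of $S_{jn}$ within $2r_j$ of $\mu$. This shows that the positive part of $V$ has a bounded second moment. For the negative part,
$$E\,e^{-V/(4s)}\le\sum_je^{-\lambda_j/(4s)}G_j(s),$$
and the terms with $j\ge s$ are at most $e^{-j}$. So $EV^2$ is bounded uniformly in $n$ and $s\in J$, for every $J$.

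As an infimum of affine functions, $V$ is concave in $\sigma$, and so is $EV$. Concave functions that are uniformly bounded on compact intervals have uniformly bounded derivatives on smaller intervals. Differentiation of the normal density now gives
$$n^2E(\hat\sigma^2-s)^2=2ns^2+4s^2\,\partial_sEV+EV^2=2ns^2+O(1),$$
uniformly in $s\in J$. By (1), $\sup_n\sup_{s\in J}\Delta_n(m,s)<\infty$. ◇
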